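# ROOT n BANDWIDTH SELECTION WITH A MULTISCALE BOUNDARY ADJUSTMENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a density $f$ on $[0,\infty)$ that may jump at the origin, Chiu (2000) subtracts an adjusting function before kernel smoothing. His bandwidth selector has relative error $O_p(n^{-2/7})$ when $f'''$ is of bounded variation. We keep the form of his estimate but build the adjusting function from polynomial fits on nested windows. For a class of kernels including the normal and the Epanechnikov, and with suitable tuning, the exact MISE optimal bandwidth of the new estimate is selected with relative error $O_p(n^{-2/5})$ under the same condition. When $f$ has more than $17/4$ derivatives in $L^2(0,\infty)$, the selector is root n consistent and efficient, whatever the derivatives at the origin, and $O(\log\log n)$ parameters suffice. This order is also necessary for a locally uniform root n rate when $f(0)>0$, among adjustments that are determined by linear functionals of $f$ and whose optimal bandwidth is polynomially close to the usual asymptotic formula.

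*Key words and phrases:* Bandwidth selection, boundary effects, cosine transform, efficiency, kernel density estimation, minimax lower bound.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $[0,\infty)$. When $f(0)>0$, the estimate

$$(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}\tag{1.1}$$

with kernel $w$ and bandwidth $\beta$ is badly biased near the origin. One must correct it and then choose $\beta$ for the corrected estimate. We judge the choice by its relative distance from the minimizer of the mean integrated squared error (MISE) over all of $[0,\infty)$.

For densities that are smooth on the whole line, root n selectors were given by Chiu (1991), Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991). Hall and Marron (1991) obtained lower bounds for the rate, and Fan and Marron (1992) found the best constant. The problem is closely tied to estimating $\int(f'')^2$, for which Bickel and Ritov (1988) found the rate $n^{-1/2}+n^{-4(s-2)/(4s+1)}$ with $s$ derivatives; see also Laurent (1997).

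Boundary corrections include reflection (Schuster (1985)), boundary kernels (Gasser, Müller and Mammitzsch (1985)), pseudodata (Cowling and Hall (1996)), smooth extension (Mynbaev and Martins-Filho (2019)) and local polynomials (Cattaneo, Jansson and Ma (2020)). On bandwidth selection at a boundary, the closest work is that of Cheng (1997a, b), who developed an asymptotically normal plug-in rule for the local linear estimate, and that of Chiu (2000).

Chiu subtracts a function $g$ with $g'(0)=f'(0)$, smooths the reflected residual and adds $g$ back. His Theorem 1 assumes that $f^{(2l+1)}$ is of bounded variation and that the odd derivatives of $f$ and $g$ of order below $2l+1$ agree at zero. It bounds the relative error of his selector by the order of the error in a pilot estimate of $f'(0)$. His pilot has rate $n^{-2/7}$ for $l=1$, and $n^{-2l/(4l+3)}$ under further conditions at the origin. He points out that the selector is generally not root n consistent. We know of no later root n result for this problem that leaves the boundary derivatives unrestricted.

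We show that a different choice of $g$ gives the rate $n^{-2/5}$ for $l=1$, and root n efficiency for every $l\ge2$, with no condition at the origin. More generally, the Bickel–Ritov rate is attained for each given $s>9/4$. The target may be the exact MISE optimal bandwidth of the estimate actually computed, so that the error in estimating $g$ is included.

Changing $g$ changes the estimate and hence its optimal bandwidth. We prove that some change is unavoidable. For Chiu's exponential adjustment, no selector improves uniformly on $n^{-2/7}$ when $l=1$. In a broad class of adjustments, a locally uniform root n rate requires the number of parameters to grow at least like $\log\log n$, and our construction attains this order.

Several tools are borrowed. The form of the estimate and the frequency cut-off come from Chiu (1991, 2000), and the removal of diagonal terms from the literature on quadratic functionals cited above. Patching local polynomials by a partition of unity goes back to Whitney (1934), and the lower bounds start from Le Cam's two-point method.

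Section 2 describes adjusted estimates and the source of the difficulty. The proposed procedures and their properties are in Section 3, the lower bounds in Section 4, and the proofs in Section 5.

## 2. MISE and Optimal Bandwidths of Adjusted Estimates

Unmarked integrals are over $(0,\infty)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. Put $d\bar\lambda=2\,d\lambda/\pi$, so that the cosine transform $\mathcal Cv(\lambda)=\int v(x)\cos(\lambda x)dx$ is unitary from $L^2(dx)$ onto $L^2(d\bar\lambda)$. Let $\phi=\mathcal Cf$ and $\tilde\phi(\lambda)=n^{-1}\sum\cos(\lambda X_j)$. Let $W$ be the characteristic function of $w$, let $\mu_2$ be its variance, and put $w_2=w*w$.

Given an adjusting function $g$ and an estimate $\hat g$ of it, the adjusted estimate $\hat f_\beta$ is defined by

$$\mathcal C\hat f_\beta(\lambda)=W(\beta\lambda)\{\tilde\phi(\lambda)-\mathcal C\hat g(\lambda)\}+\mathcal C\hat g(\lambda).\tag{2.1}$$

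Its exact MISE is $M(\beta)=E\|\hat f_\beta-f\|^2$. Write $r=f-g$, $\rho=\mathcal Cr$ and $J=(1-W)^2$. The criterion (3.4) of Chiu (2000) treats $g$ as known and is one half of

$$M^\circ(\beta)=B(\beta)+\frac{w_2(0)}{n\beta},\qquad B(\beta)=\int\rho^2(\lambda)J(\beta\lambda)d\bar\lambda.\tag{2.2}$$

We allow $g$ to depend on $n$ and put $Q_n=\|r''\|^2$. The usual approximation to the MISE, and its minimizer, are

$$A(\beta)=\frac{\mu_2^2Q_n\beta^4}{4}+\frac{w_2(0)}{n\beta},\qquad \beta_n^*=\Big\{\frac{w_2(0)}{n\mu_2^2Q_n}\Big\}^{1/5}.\tag{2.3}$$

To see the difficulty, perturb a smooth $r$ by a smooth $e$. To first order, $Q_n$ changes by twice

$$\langle r'',e''\rangle=-r''(0)e'(0)+r'''(0)e(0)+\langle r^{(4)},e\rangle .$$

The last term behaves like a mean, but the point values in the first two cannot be estimated at the root n rate. Making $r'(0)=0$ repairs the bias and leaves these two terms in place. We therefore want $r$ to be flat at the origin, while $g$ depends on $f$ through an operator that is bounded on $L^2$.

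## 3. A Multiscale Adjustment and Bandwidth Selection

Fix an integer $q$ and constants $0<\eta\le1/2$, $\gamma\ge1$ and $\tau>0$. Define window lengths

$$\delta_0=1/\eta,\qquad\delta_1=\eta,\qquad\delta_{k+1}=\delta_k^\gamma/2\quad(k\ge1).$$

Stop at the first $m$ with $\delta_m<2n^{-\tau}$, and reset $\delta_m=n^{-\tau}$. We take $n$ so large that $m\ge2$. Then

$$\delta_k^\gamma/4\le\delta_{k+1}\le\delta_k/2,\qquad1\le k<m.\tag{3.1}$$

Let $\omega$ be a fixed infinitely differentiable function with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $\omega_k(x)=\omega(x/\delta_k)$. For $k\ge1$, let $T_kv$ be the polynomial of degree less than $q$ that is closest to $v$ in $L^2(0,\delta_k)$. Let $T_0v$ be the tangent line of $T_1v$ at zero, and set $T_{-1}=0$. The proposed adjusting function is

$$g=Gf=\sum_{k=0}^m(T_kf-T_{k-1}f)\,\omega_k.\tag{3.2}$$

It is determined by $qm$ polynomial coefficients. This number is $O(\log n)$ for $\gamma=1$ and $O(\log\log n)$ for $\gamma>1$.

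Each coefficient is an integral of $f$ against a known bounded function. Hence $G$ has a kernel $G(x,y)$, and $\hat g=n^{-1}\sum G(\cdot,X_j)$ is unbiased for $g$. We use this $\hat g$ in (2.1). With $\psi_y=\mathcal CG(\cdot,y)$, define

$$z(y,\lambda)=\cos(\lambda y)-\psi_y(\lambda),\qquad U(\lambda)=\frac1{n(n-1)}\sum_{i\ne j}z(X_i,\lambda)z(X_j,\lambda),$$

$$k_\beta(y)=\int\big[W(\beta\lambda)\cos(\lambda y)+\{1-W(\beta\lambda)\}\psi_y(\lambda)\big]^2d\bar\lambda .$$

For a nonrandom cut-off $\Lambda$, the selector $\hat\beta$ minimizes

$$S(\beta)=\int_0^\Lambda U(\lambda)J(\beta\lambda)d\bar\lambda+n^{-2}\sum_{j=1}^nk_\beta(X_j)\tag{3.3}$$

over $\beta>0$. It is defined arbitrarily if there is no minimizer. The target $\beta_{0n}$ is the minimizer of $M$ over $\beta>0$.

Smoothness is measured on the half-line only. Let $\|v\|_s$ be the infimum of the $L$ for which $v$ has an extension to the line whose Fourier transform $V$ satisfies

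$$\int_{|\lambda|\ge T}|V(\lambda)|^2d\lambda\le L^2(1+T)^{-2s}\quad\text{for all }T\ge0.$$

This Besov norm is finite when $v$ has $s$ derivatives in $L^2(0,\infty)$.

**Assumption 1.** For some $s>9/4$ and $L$, $\|f\|_s\le L$ and $\|f''\|\ge1/L$.

**Assumption 2.** The kernel is a symmetric probability density with a finite fourth moment, and $W(u)$, $W'(u)$ and $W''(u)$ are $O(u^{-2})$ as $u\to\infty$.

**Assumption 3.** With $\sigma=1/2+(s-1/2)/\gamma$, we have $q>s$, $\sigma>9/4$, $2/(5\sigma)<\tau<1/5$, $\Lambda\to\infty$ and $\Lambda\le n^\tau$.

We show in Section 5 that Assumptions 1 and 3 imply

$$\|g''\|\le C_0\eta^{1/4},\tag{3.4}$$

where $C_0$ depends only on $s,L,q,\gamma$ and $\omega$.

**Assumption 4.** The constant $\eta$ satisfies $C_0\eta^{1/4}\le1/(2L)$.

Assumption 2 holds for the normal and Epanechnikov kernels. Assumption 4 is used only to keep $Q_n$ away from zero. For any other $\eta\le1/2$, the results hold at each $f$ with $\liminf Q_n>0$.

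**Theorem 1.** *Suppose that Assumptions 1 to 4 hold, and put*

$$\epsilon_n=\Lambda^{4-2\sigma}+\Lambda^{9/2}/n+n^{4/5-2\sigma\tau}.$$

*For large $n$, $\beta_{0n}$ exists and is unique. Uniformly over the densities in Assumption 1, and for some $\alpha>0$,*

$$\beta_{0n}/\beta_n^*=1+O(n^{-\alpha}),\qquad M(\beta_{0n})\sim\tfrac54\{\mu_2^2w_2(0)^4Q_n\}^{1/5}n^{-4/5},\tag{3.5}$$

*and*

$$\hat\beta/\beta_{0n}-1=O_p(n^{-1/2}+\epsilon_n).\tag{3.6}$$

*In particular, $\gamma=1$, $\Lambda=n^{2/(4s+1)}$ and $\tau$ close enough to $1/5$ give the rate $n^{-1/2}+n^{-4(s-2)/(4s+1)}$.*

By (3.4) and (3.5), a small fixed $\eta$ brings the optimal MISE within any prescribed factor $1+\varepsilon$ of the classical expression based on $\int_0^\infty(f'')^2$.

For the limit law, let $G_\infty$ be the operator (3.2) formed from the unstopped sequence of windows, and let a star on an operator denote its adjoint. When $\sigma>4$, put

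$$r_\infty=f-G_\infty f,\qquad Q=\|r_\infty''\|^2,\qquad\xi=(I-G_\infty^*)r_\infty^{(4)}.$$

Consider densities $f_{n,e}=f+n^{-1/2}e$, where $e$ is infinitely differentiable, has integral zero, and has compact support in $\{x>0:f(x)>0\}$. A selector $\tilde\beta$ is *regular* at $f$ if the law of $n^{1/2}\log\{\tilde\beta/\beta_{0n}(f_{n,e})\}$ under $f_{n,e}$ has a limit that does not depend on $e$.

**Theorem 2.** *Suppose that Assumptions 1 to 4 hold, that $\sigma>17/4$, and that $\epsilon_n=o(n^{-1/2})$. Then*

$$n^{1/2}(\hat\beta/\beta_{0n}-1)\to N(0,\Sigma)\ \text{ in law},\qquad\Sigma=\frac4{25}\Big(Q^{-2}\int\xi^2f-1\Big).$$

*The selector $\hat\beta$ is regular. The limit law of every regular selector is the convolution of $N(0,\Sigma)$ with some probability law.*

For every $s>17/4$, these conditions can be met with $\gamma>1$, by taking $\gamma$ close to 1, $\Lambda=n^{2/(4\sigma+1)}$ and $\tau=3/16$. The variance has the form found by Fan and Marron (1992), with $\xi$ in place of $f^{(4)}$.

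Both theorems also hold for Chiu's criterion, that is, with $M^\circ$ in place of $M$ and $w_2(0)/(n\beta)$ as the last term of (3.3). Under his smoothness condition they give the following rates.

**Corollary.** *Let $f^{(2l+1)}$ be of bounded variation on $[0,\infty)$ and let Assumption 2 hold. Take $q=6$, $\tau=3/16$ and $\eta$ small enough.*

*(a) If $l=1$ and $\gamma=1$, the relative error of $\hat\beta$ is $O_p(n^{-2/5})$ for $\Lambda=n^{2/15}$, and $O_p(n^{-3/10})$ for $\Lambda=n^{1/10}$.*

*(b) If $l\ge2$, $1\le\gamma<5/4$ and $\Lambda=n^{1/10}$, the conclusions of Theorem 2 hold.*

Thus the single choice $\gamma=1$, $\Lambda=n^{1/10}$ improves on $n^{-2/7}$ when $l=1$ and is efficient for all $l\ge2$. The constants in these results depend on $\eta$, and we make no claim about small samples.

## 4. The Number of Parameters

By an *adjustment with $p$ parameters* we mean $g=g\{\theta(f),\cdot\}$, where $\theta$ is a linear map from $\{v:\|v\|_s<\infty\}$ to $\mathbb R^p$, and $g''(\theta,\cdot)$ is a measurable $L^2$-valued function of $\theta$. The function $g$ may be nonlinear in $\theta$, and both maps may depend on $n$.

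This covers (3.2) and any adjustment determined by finitely many derivatives at zero. The case $p=0$, $g=0$ gives the asymptotically optimal bandwidth of the boundary kernel and local linear estimates. Define $Q_n(f)$ and $\beta_n^*(f)$ as in Section 2.

**Theorem 3.** *Let $s>9/4$, and let $f_0$ be a density with $\|f_0\|_s<\infty$ and $f_0(0)>0$. For some $\varepsilon>0$, let $\mathcal N$ be the set of densities with $\|f-f_0\|_s\le\varepsilon$. Consider adjustments with $p_n\le(\log\log n)/(5\log s)$ parameters, and target bandwidths $b_n(f)$ such that*

$$0<Q_n(f)\le K,\qquad|\log\{b_n(f)/\beta_n^*(f)\}|\le Kn^{-\alpha},\qquad f\in\mathcal N,\tag{4.1}$$

*for constants $K$ and $0<\alpha\le1/2$. Put $\kappa_n=\alpha s^{-4p_n-1}/(2s+3)$. Then, for all large $n$ and every selector $\tilde\beta$,*

$$\sup_{f\in\mathcal N}P_f\big[|\log\{\tilde\beta/b_n(f)\}|>n^{-1/2+\kappa_n}\big]\ge1/4.$$

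Here $n^{\kappa_n}\ge\exp\{c(\log n)^{1/5}\}$ for some $c>0$, so a root n rate cannot hold uniformly on $\mathcal N$. With a bounded number of parameters a power of $n$ is lost, however large $s$ is. The proposed adjustment satisfies (4.1) with $b_n=\beta_{0n}$, by (3.4) and (3.5). For each $s>17/4$, the least number of parameters that permits locally uniform root n selection in this class is therefore of exact order $\log\log n$.

For the exponential adjustment of Chiu (2000) a sharper statement is available. It is

$$g(\theta,x)=-\operatorname{sign}(\theta)|\theta|^{1/2}\exp(-|\theta|^{1/2}x),\qquad\theta=f'(0).\tag{4.2}$$

**Proposition.** *Let Assumption 2 hold, let $b_n(f)$ minimize (2.2) for the adjustment (4.2), and let $f_0(x)=(e^{-x}+7e^{-7x})/2$. For every $s>3$, (4.1) holds near $f_0$ with $\alpha=2/5$ for large $n$. Moreover, there are $c>0$ and densities $f_n$, with $f_n'''(0)=f_0'''(0)\ne0$ and $f_n'''$ of uniformly bounded variation, such that for large $n$ every selector satisfies*

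$$\max_{f\in\{f_0,f_n\}}P_f\big[|\log\{\tilde\beta/b_n(f)\}|>cn^{-2/7}\big]\ge1/4.$$

## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the density in the class under discussion. We write $\|\cdot\|_{[0,t]}$ for the norm of $L^2(0,t)$. We begin with the properties of $G$.

**Lemma.** *Under Assumptions 1 and 3, (3.4) holds, $\|Gv\|\le C\|v\|$ for all $v$, and, for $0\le T\le n^\tau$,*

$$\int_T^\infty\rho^2d\bar\lambda\le C(1+T)^{-2\sigma},\qquad\Big|Q_n-\int_0^T\lambda^4\rho^2d\bar\lambda\Big|\le C(1+T)^{2-\sigma}.\tag{5.1}$$

*The same statements hold for $G_\infty$, with no upper limit on $T$.*

**Proof.** Put $\nu_k=\omega_k-\omega_{k+1}$, where $\omega_{m+1}=0$ and $\delta_{m+1}=0$. Then $\nu_k\ge0$, $\sum\nu_k\le1$, $\nu_k$ vanishes outside $[\delta_{k+1}/2,\delta_k]$, and $Gv=\sum(T_kv)\nu_k$. By scaling,

$$\sup_{[0,\delta_k]}|T_kv|\le C\delta_k^{-1}\int_0^{\delta_k}|v|,\qquad k\ge1.\tag{5.2}$$

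Hence $|Gv|$ is at most $|T_0v|\nu_0$ plus a multiple of the Hardy–Littlewood maximal function of $v$. Both have $L^2$ norm at most $C\|v\|$.

Until (3.4) is proved, the constants below do not depend on $\eta$. For $0<t\le1$, obtain $f_t$ by deleting the frequencies $|\lambda|>1/t$ from an extension of $f$ as in Assumption 1. Summation over dyadic frequency bands gives

$$\|(f-f_t)^{(j)}\|\le Ct^{s-j}\ \ (j=0,2),\qquad\sup|f-f_t|\le Ct^{s-1/2},\qquad\|f_t^{(q)}\|\le Ct^{s-q}.\tag{5.3}$$

It also shows that $f$ and $f'$ are bounded and that $f'$ is Hölder continuous of order $3/4$, all uniformly.

By (5.3) and Taylor's formula for $f_t$, $f$ is within $Ct^{s-1/2}$ of a polynomial of degree less than $q$ on $[0,t]$. Since $T_k$ reproduces such polynomials, (5.2) yields

$$\sup_{[0,\delta_k]}|f-T_kf|\le C\delta_k^{s-1/2},\qquad k\ge1.\tag{5.4}$$

Let $g_k=(T_kf-T_{k-1}f)\omega_k$. On $[0,\delta]$, differentiating a polynomial of degree less than $q$ multiplies its supremum by at most $C/\delta$. Since $s-1/2=\gamma(\sigma-1/2)$, (3.1) and (5.4) give

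$$\|g_k^{(j)}\|\le C\delta_k^{\sigma-j},\qquad0\le j\le q,\ k\ge2.\tag{5.5}$$

Let $\ell$ be the tangent line of $f$ at zero. Then $T_0\ell=T_1\ell=\ell$, and $|f-\ell|\le C\eta^{7/4}$ on $[0,\eta]$. Thus $|T_1f-T_0f|\le C\eta^{7/4}$ there, and $\|g_1''\|\le C\eta^{1/4}$. The line $T_0f$ has bounded coefficients, so $\|g_0''\|\le C\eta^{1/2}$. By (5.5), $\sum_{k\ge2}\|g_k''\|\le C\eta^{\sigma-2}$. This proves (3.4), and so $Q_n\le C$. From now on constants may depend on $\eta$, and (5.5) holds for $k=0,1$ as well.

For $x\le\eta/2$ we have $r=\sum_{k\ge1}(f-T_kf)\nu_k$. By (3.1), (5.4) and the supports of the $\nu_k$,

$$|r(x)|\le C\max(x,\delta_m)^{\sigma-1/2}.\tag{5.6}$$

Fix $\delta_m\le t\le\eta/2$ and put $u=f_t-\sum_{\delta_k\ge t}g_k$. From (5.3), (5.5) and geometric summation,

$$\|(r-u)^{(j)}\|\le Ct^{\sigma-j}\ \ (j=0,2),\qquad\|u^{(q)}\|\le Ct^{\sigma-q}.\tag{5.7}$$

With (5.6), this gives $\|u\|_{[0,t]}\le Ct^\sigma$. The interpolation inequality for derivatives on an interval then gives

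$$\|u^{(j)}\|_{[0,t]}\le C\big(t^{-j}\|u\|_{[0,t]}+t^{q-j}\|u^{(q)}\|_{[0,t]}\big)\le Ct^{\sigma-j},\qquad j\le q.$$

By Leibniz' rule, (5.7) remains true with $u$ replaced by $v=u\{1-\omega(\cdot/t)\}$.

As $v$ vanishes near zero, $\|v^{(j)}\|^2=\int\lambda^{2j}(\mathcal Cv)^2d\bar\lambda$ for $j\le q$. With $T=1/t$, it follows that

$$\Big(\int_T^\infty\rho^2d\bar\lambda\Big)^{1/2}\le\|r-v\|+T^{-q}\|v^{(q)}\|\le CT^{-\sigma},$$

$$\Big|Q_n^{1/2}-\Big(\int_0^T\lambda^4\rho^2d\bar\lambda\Big)^{1/2}\Big|\le\|r''-v''\|+T^2\|r-v\|+T^{2-q}\|v^{(q)}\|\le CT^{2-\sigma}.$$

This proves (5.1) for $T\ge2/\eta$. For smaller $T$ it follows from $\|r\|+Q_n\le C$. The argument applies to $G_\infty$ with $m=\infty$ and $\delta_m=0$. ∎

**Proof of Theorem 1.** By (3.4) and Assumption 4, $c\le Q_n\le C$. Let $D$ denote differentiation with respect to the logarithm of the argument, so that $D=\beta\,\partial/\partial\beta$ on functions of $\beta$. Put $J_j=D^jJ$. Throughout, derivatives $D^j$ have order $j=0,1,2$.

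By Assumption 2, $D^jW$ is bounded, $|DW(u)|\le C\min(u^2,1)$ and $|D^j(W^2)(u)|\le C(1+u)^{-2}$. Taylor expansion, together with $W(u)<1$ for $u\ne0$ and $W(u)\to0$, gives

$$J(u)\ge c\min(u^4,1),\quad|J_j(u)|\le C\min(u^4,1),\quad|J_j(u)-4^{j-1}\mu_2^2u^4|\le Cu^6.\tag{5.8}$$

*Step 1: expansion of $M$.* Since $\hat f_\beta$ is an average of independent terms,

$$M(\beta)=B(\beta)+n^{-1}Ek_\beta(X_1)-n^{-1}\Gamma(\beta),\qquad\Gamma(\beta)=\int[\phi-\{1-W(\beta\lambda)\}\rho]^2d\bar\lambda.$$

Here $|D^j\Gamma|\le C$, and $|D\Gamma|\le CB^{1/2}$ by the Cauchy–Schwarz inequality.

The $k$th term of $G(x,y)$ has the form $\delta_k^{-1}\Phi(x/\delta_k)$, where $\Phi$ vanishes beyond 1 and is bounded, with two derivatives, uniformly in $k$ and $y$. Two integrations by parts give $|\psi_y(\lambda)|\le C\sum_k(1+\delta_k\lambda)^{-2}$. By Minkowski's inequality, $\int(|\psi_y|+\psi_y^2)d\bar\lambda\le Cn^\tau$. Expanding the square in $k_\beta$, we obtain, uniformly in $y$ and $\beta$,

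$$D^jk_\beta(y)=\beta^{-1}\{(-1)^jw_2(0)+\chi_j(y/\beta)\}+O(n^\tau),\tag{5.9}$$

where $\chi_j(x)=\pi^{-1}\int D^j(W^2)(u)\cos(2ux)du$. The $\chi_j$ are bounded, square integrable and vanish at infinity, and $\chi_0(x)=w_2(2x)\ge0$. As $f$ is bounded,

$$E\chi_j^2(X_1/\beta)\le C\beta.\tag{5.10}$$

For a fixed $K\ge1$, let $I_n=[K^{-1}n^{-1/5},Kn^{-1/5}]$. Split the integral for $D^jB$ at $n^\tau$. By (5.1) and (5.8),

$$|D^jB(\beta)-4^{j-1}\mu_2^2Q_n\beta^4|\le C\{\beta^6n^{2\tau}+\beta^4n^{\tau(2-\sigma)}+n^{-2\sigma\tau}\}.$$

Together with (5.9), (5.10) and Assumption 3, this gives, for some $\alpha>0$,

$$\sup_{I_n}|D^j(M-A)|=O(n^{-4/5-\alpha}).\tag{5.11}$$

*Step 2: expansion of $S$.* We have $Ez(X_1,\lambda)=\rho(\lambda)$. As a function of $y$, $\psi_y(\lambda)$ is the image under $G^*$ of $\cos(\lambda x)1\{x\le\delta_0\}$. The Lemma therefore gives $Ez^2(X_1,\lambda)\le C$. With $Z_i=z(X_i,\lambda)-\rho(\lambda)$,

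$$U-\rho^2=\frac{2\rho}n\sum_iZ_i+\frac1{n(n-1)}\sum_{i\ne k}Z_iZ_k.\tag{5.12}$$

Hence $E|U-\rho^2|\le C(n^{-1/2}|\rho|+n^{-1})$. By (5.1) and the Cauchy–Schwarz inequality,

$$\Delta_n:=\int_0^\Lambda(1+\lambda^4)|U-\rho^2|d\bar\lambda=O_p\{(\Lambda^5/n)^{1/2}\}=o_p(1).$$

Also, by (5.1) and (5.8),

$$\Big|\int_0^\Lambda(U-\rho^2)J_j(\beta\lambda)d\bar\lambda\Big|\le C\Delta_n\min(\beta^4,1),\tag{5.13}$$

$$\int_\Lambda^\infty\rho^2|J_j(\beta\lambda)|d\bar\lambda\le C(\beta^4\Lambda^{4-2\sigma}+n^{-2\sigma\tau}).\tag{5.14}$$

Finally, $E\sup_{I_n}|\chi_j(X_1/\beta)|\to0$ uniformly, because $f$ and $\chi_j$ are bounded and $\chi_j$ vanishes at infinity. Thus

$$\sup_{I_n}|D^j(S-A)|=o_p(n^{-4/5}).\tag{5.15}$$

*Step 3: location of the minimizers.* By (5.1), there is a fixed $T$ with $\int_0^T\lambda^4\rho^2d\bar\lambda\ge c$ for large $n$. By (5.8) and (5.13), both $M$ and $S$ are then at least $c\min(\beta^4,1)$ for all $\beta$, the latter with probability tending to one. By (5.9) and (5.13), both are at least $c/(n\beta)$ for $\beta\le n^{-1/5}$, in the same sense. At $\beta=n^{-1/5}$ both are at most $Cn^{-4/5}$.

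For a large fixed $K$, the global minima are therefore attained, and only in the interior of $I_n$. On $I_n$,

$$D^2A=4\mu_2^2Q_n\beta^4+w_2(0)/(n\beta)\ge cn^{-4/5}.$$

So (5.11) and (5.15) show that both criteria are strictly convex in $\log\beta$ there. They also give (3.5) and $\hat\beta/\beta_n^*\to1$ in probability.

Now $D^2A(\beta_n^*)=5\mu_2^2Q_n(\beta_n^*)^4$ and $DS(\hat\beta)=DM(\beta_{0n})=0$. By the mean value theorem,

$$\log\frac{\hat\beta}{\beta_{0n}}=-\frac{1+o_p(1)}{5Q_n}\cdot\frac{D(S-M)(\beta_{0n})}{\mu_2^2\beta_{0n}^4}.\tag{5.16}$$

*Step 4: the rate.* Set $\beta=\beta_{0n}$ and $b(\lambda)=J_1(\beta\lambda)1\{\lambda\le\Lambda\}/(\mu_2^2\beta^4)$, so that $|b(\lambda)|\le C\lambda^4$. For square integrable $a$ of bounded support,

$$\int a(\lambda)z(\cdot,\lambda)d\bar\lambda=(I-G^*)\mathcal C^{-1}a,\tag{5.17}$$

and the squared norm of this function is at most $C\int a^2d\bar\lambda$. The last ratio in (5.16) is a sum $R_1+R_2+R_3+R_4$, whose terms we treat in turn.

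The truncation term is $R_1=-\int_\Lambda^\infty\rho^2J_1(\beta\lambda)d\bar\lambda/(\mu_2^2\beta^4)$. It is $O(\epsilon_n)$ by (5.14).

The term $R_2$ is the integral of $b$ against the second term of (5.12). This is the degenerate part of the U-statistic with kernel $H(x,y)=\int b(\lambda)z(x,\lambda)z(y,\lambda)d\bar\lambda$. By (5.17) and the boundedness of $f$,

$$EH^2(X_1,X_2)\le CE\|H(X_1,\cdot)\|^2\le C\int b^2(\lambda)Ez^2(X_1,\lambda)d\bar\lambda\le C\Lambda^9.$$

Hence $R_2=O_p(\Lambda^{9/2}/n)$.

The first term of (5.12) contributes

$$R_3=\frac2n\sum_i\{\xi_n(X_i)-E\xi_n(X_1)\},\qquad\xi_n=(I-G^*)\mathcal C^{-1}(b\rho).$$

By (5.1) and dyadic summation, $\|\xi_n\|^2\le C\int_0^\Lambda\lambda^8\rho^2d\bar\lambda\le C(1+\Lambda^{17/2-2\sigma})$. Since $\Lambda^{17/2-2\sigma}/n=\Lambda^{4-2\sigma}\cdot\Lambda^{9/2}/n\le\epsilon_n^2$, we get $R_3=O_p(n^{-1/2}+\epsilon_n)$.

The remaining term is

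$$R_4=\frac1{n\mu_2^2\beta^4}\Big[\frac1n\sum_i\{Dk_\beta(X_i)-EDk_\beta(X_1)\}+D\Gamma(\beta)\Big].$$

The leading factor is $O(\beta)$, and $D\Gamma=O(\beta^2)$. By (5.9) and (5.10),

$$R_4=O_p\{n^{-1/2}(\beta^{1/2}+\beta n^\tau)+\beta^3\}=o_p(n^{-1/2}).$$

This proves (3.6). For the last assertion, $\gamma=1$ gives $\sigma=s$, and the first two terms of $\epsilon_n$ equal $n^{-4(s-2)/(4s+1)}$. When $s>9/4$, we have $2/(4s+1)<1/5$ and $2(s-2)/5>4(s-2)/(4s+1)$. So for $\tau$ near $1/5$, Assumption 3 holds and the third term is smaller than the other two.

For $M^\circ$, replace $k_\beta$ by $w_2(0)/\beta$ and $\Gamma$ by zero throughout. ∎

**Proof of Theorem 2.** Every function in the range of $G-G_\infty$ is supported in $[0,t_n]$, where $t_n=2n^{-\tau}$. By (5.5), $\|(r-r_\infty)^{(j)}\|\le Ct_n^{\sigma-j}$ for $j=0,2$. In particular, $Q_n\to Q$.

On bounded intervals, $b(\lambda)\to\lambda^4$ uniformly. By the Lemma, the $L^2$ norms over $(T,\infty)$ of $b\rho$ and of $\lambda^4\mathcal Cr_\infty$ are at most $CT^{4-\sigma}$. Hence $\mathcal C^{-1}(b\rho)\to r_\infty^{(4)}$ in $L^2$. Splitting the frequencies at $T$ also gives

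$$\|(G-G_\infty)^*r_\infty^{(4)}\|\le C\|r_\infty^{(4)}\|_{[0,t_n]}\le C\{T^{4-\sigma}+(t_nT)^{1/2}\}.$$

Taking $T=t_n^{-1/2}$, we conclude that $\|\xi_n-\xi\|\to0$. All these limits are uniform in $f$.

Since $E\xi(X_1)=\langle r_\infty^{(4)},r_\infty\rangle=Q$, (5.16) and Step 4 yield

$$n^{1/2}\log(\hat\beta/\beta_{0n})=n^{-1/2}\sum_i\zeta(X_i)+o_p(1),\qquad\zeta=-\frac25\Big(\frac\xi Q-1\Big).\tag{5.18}$$

This holds uniformly over densities with $\|f\|_s$ bounded and $Q_n$ bounded below. The central limit theorem gives the stated limit.

Apply (5.18) at $f_{n,e}$. As $\xi$ is linear in $f$ and $Q$ is quadratic, $\xi/Q$ is continuous in $L^2$ along this path. So under $f_{n,e}$, with $\zeta$ computed at $f$,

$$n^{1/2}\log\{\hat\beta/\beta_{0n}(f_{n,e})\}=n^{-1/2}\sum_i\zeta(X_i)-\int\zeta e+o_p(1).$$

The path has the bounded score $e/f$, so it is contiguous to $f$, and Le Cam's third lemma shows that $\hat\beta$ is regular. By contiguity, the expansion (5.18) at $f$ also holds under $f_{n,e}$. Subtracting the two expansions gives

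$$n^{1/2}\log\{\beta_{0n}(f_{n,e})/\beta_{0n}(f)\}\to\int\zeta e.$$

Thus, for any regular selector, $\log\{\tilde\beta/\beta_{0n}(f)\}$ is a regular estimator at $f$ of the functional $f_1\mapsto\int\zeta f_1$. The scores $e/f$ form a linear space that is dense among the mean zero functions in $L^2(f)$, so $\zeta$ is the efficient influence function. The convolution theorem (van der Vaart (1998), Theorem 25.20) states that, for a linear tangent set, the limit law of a regular estimator has $N(0,E\zeta^2)$ as a convolution factor. ∎

**Proof of the Corollary.** Extend $f$ to the negative axis by its Taylor polynomial of degree $2l+1$ at zero, multiplied by $\omega(-x)$. The extension is integrable, and its derivative of order $2l+2$ is a finite measure. Its Fourier transform is therefore $O\{(1+|\lambda|)^{-2l-2}\}$, so $\|f\|_{2l+3/2}<\infty$. Also $\|f''\|>0$, since no density on $[0,\infty)$ is linear.

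In (a), take $s=\sigma=7/2$. In (b), take $s=11/2$, which gives $\sigma>9/2$. In both cases $2\sigma\tau\ge21/16>13/10$, so the last term of $\epsilon_n$ is $o(n^{-1/2})$. Substituting $\Lambda$ in the other two terms completes the proof. ∎

The lower bounds use the following two-point fact. Suppose that two densities differ only where both are at least $f_0(0)/2$, and that their $L^2$ distance is at most $c_0n^{-1/2}$. Their $\chi^2$ divergence is then at most $2c_0^2/\{nf_0(0)\}$. For a small $c_0$, the laws of the two samples are within $1/2$ in total variation. If a selector has logarithmic error at most $R$ with probability above $3/4$ at both densities, the two success events must intersect. The logarithms of the two targets then differ by at most $2R$.

**Proof of Theorem 3.** Write $p=p_n$, $\kappa=\kappa_n$ and $N=2p+1$. Constants in this proof do not depend on $p$. The bound on $p$ gives $n^\kappa\ge\exp\{c(\log n)^{1/5}\}$, and hence $Nn^{-\kappa}\to0$. Suppose that the conclusion fails for some selector and a large $n$.

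*Step 1: a family of densities.* Put $h_1=n^{-2\kappa}$, $h_{i+1}=h_i^s$ and $a_i=h_i^s$, for indices up to $2N$. Then $h_{i+1}\le h_i/2$, and

$$a_ih_i^{3/2}\ge h_{2N}^{s+3/2}=n^{-\alpha}\ge n^{-1/2}.\tag{5.19}$$

Choose infinitely differentiable functions $u$ and $v$, supported in $[-1,1]$, with $\int_0^1u=\int_0^1v=0$, such that $u(x)=x^2/2$ and $v(x)=-x$ on $[0,1/2]$. For $x\ge0$, let

$$e_i(x)=h_i^2u(x/h_i)\quad(i\text{ odd}),\qquad e_i(x)=h_iv(x/h_i)\quad(i\text{ even}).$$

On $[0,h_i/2]$, $e_i''$ equals 1 for odd $i$ and 0 for even $i$. For even $i$ we also have $\int e_i''=1$. Consequently,

$$\mathbf T_{ij}:=\langle e_{2i-1}'',e_{2j}''\rangle=1\{i\le j\},\qquad1\le i,j\le N.$$

The inverse of $\mathbf T$ is bidiagonal with entries $1$ and $-1$, so its operator norm is at most 2.

By scaling, $\|e_i\|\le Ch_i^{3/2}$ and $\|e_i\|_s\le Ch_i^{3/2-s}$. Hence, for large $n$, all the functions

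$$f_{\mathbf t}=f_0+\sum_it_ia_ie_i,\qquad\mathbf t\in[-1,1]^{2N},$$

belong to $\mathcal N$ and are at least $f_0(0)/2$ on $[0,h_1]$.

*Step 2: a good selector forces a small averaged Hessian.* Divide the range of the coordinate $t_j$ into at most $1+Cn^{1/2}a_jh_j^{3/2}$ steps, to each of which the two-point fact applies with $R=n^{-1/2+\kappa}$. By (5.19), the oscillation of $\log b_n(f_{\mathbf t})$ along this coordinate is at most $Cn^\kappa a_jh_j^{3/2}$. Apply (4.1) at the two ends of such a chain only. By (2.3) and (5.19), the oscillation of $Q_n(f_{\mathbf t})$ along $t_j$ is also at most $Cn^\kappa a_jh_j^{3/2}$.

Let $\Pi(\mathbf t)=\prod\pi_0(t_i)$, where $\pi_0$ is a fixed smooth probability density with compact support in $(-1,1)$. Define

$$H_{ij}=\frac1{2a_ia_j}\int_{[-1,1]^{2N}}Q_n(f_{\mathbf t})\frac{\partial^2\Pi}{\partial t_i\partial t_j}\,d\mathbf t.$$

For $i<j$, integrate first over $t_j$ and use the fact that $\pi_0'$ has integral zero. The oscillation bound gives

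$$|H_{ij}|=|H_{ji}|\le Cn^\kappa h_j^{3/2}/a_i\le Cn^\kappa h_i^{s/2}\le Cn^{-\kappa}.$$

So the $N\times N$ matrix $\mathbf H=(H_{2i-1,2j})$ has operator norm at most $CNn^{-\kappa}$, which tends to zero.

*Step 3: few parameters force a large averaged Hessian.* For $x\in\mathbb R^{2N}$, put $e_x=\sum x_ie_i$ and $\partial_x=\sum(x_i/a_i)\partial/\partial t_i$. Suppose that $\theta(e_x)=\theta(e_y)=0$. The adjusting function is then constant on each translate of the span of the directions $\partial_x$ and $\partial_y$. On such a translate, $Q_n(f_{\mathbf t})$ is a quadratic polynomial with $\partial_x\partial_yQ_n=2\langle e_x'',e_y''\rangle$. Two integrations by parts along the translates, and Fubini's theorem, give

$$\sum_{i,j}x_iy_jH_{ij}=\langle e_x'',e_y''\rangle .$$

Take $x$ supported on the odd indices and $y$ on the even ones. It follows that the bilinear form of $\mathbf T-\mathbf H$ vanishes on $V_1\times V_2$, where $V_1$ and $V_2$ are subspaces of $\mathbb R^N$ of codimension at most $p$. Thus $\mathbf T-\mathbf H$ maps $V_2$, of dimension at least $p+1$, into $V_1^\perp$, of dimension at most $p$.

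There is therefore a unit vector $y$ with $\mathbf Hy=\mathbf Ty$. This vector satisfies $|\mathbf Hy|\ge1/2$, which contradicts Step 2. ∎

**Proof of the Proposition.** For (4.2), $r'(0)=0$. If $f$ is bounded in the Sobolev space $H^3(0,\infty)$ and $f'(0)$ is near $f_0'(0)=-25$, the even extension of $r$ is therefore bounded in $H^3(\mathbb R)$. So $Q_n=\int\lambda^4\rho^2d\bar\lambda$ and $\int\lambda^6\rho^2d\bar\lambda\le C$. By (5.8), $|D^j(M^\circ-A)|\le C\beta^6$. As long as $Q_n\ge c$, Step 3 of the proof of Theorem 1 gives

$$b_n/\beta_n^*=1+O(n^{-2/5}).\tag{5.20}$$

At $f_0$ we have $r''=\frac12e^{-x}+\frac{343}2e^{-7x}-125e^{-5x}$, which is not zero. The first assertion follows by continuity.

For the second, let $h=n^{-1/7}$ and $v_h(x)=hv(x/h)$, with $v$ as in the proof of Theorem 3. Put $f_n=f_0+ah^2v_h$ for a small fixed $a>0$. These densities have the stated properties for large $n$, and $\|f_n-f_0\|=a\|v\|n^{-1/2}$. Also $f_n'(0)=-25-ah^2$, and $\partial g''/\partial\theta=\frac52(5x-3)e^{-5x}$ at $\theta=-25$.

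The function $v_h''$ is supported in $[0,h]$ and satisfies $\int v_h''=1$, $\int|v_h''|\le C$ and $\|v_h''\|^2\le C/h$. Expanding the square, with $r$ taken at $f_0$, we find

$$Q_n(f_n)-Q_n(f_0)=2ah^2\{r''(0)+\langle r'',\partial g''/\partial\theta\rangle+o(1)\}=2ah^2\Big\{\frac{18647}{576}+o(1)\Big\}.$$

By (2.3) and (5.20), the logarithms of the two targets differ by at least a positive multiple of $n^{-2/7}$. The two-point fact finishes the proof. ∎
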